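# SPARSE INSPECTIONS: THE EXPERT VERSUS THE MANIPULATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inspector examines a forecaster with a possibly uncountable set of calibration tests. The tests may depend on past states, but not on the predictions. Each divides its error by the number of dates on which it was active, however sparse these dates are. For a finite or countable state space, this paper determines the analytic (for instance, Borel) sets of tests that every true expert passes simultaneously with probability one. They are exactly the sets that have zero entropy under every forecast, and each of them is approximated by a **single** mixed rule. Manipulation obeys a different law. For binary outcomes and tests given by groups of observable types, an ignorant forecaster can bound the error of every group by one sublinear function of its own count if and only if a combinatorial dimension is bounded inside the groups. A true expert has such a bound, with high probability, if and only if this dimension is finite on the whole space.

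## 1. Introduction

A calibration test selects dates and events, and compares what was predicted with what occurred. A true expert, who announces the actual conditional probabilities, passes each test with probability one. He therefore passes countably many tests at once (Wald (1937), Dawid (1982)). Lehrer (2001) showed that an ignorant forecaster can pass any countable set too, on every sequence of states. He called a set of tests *Type I-error free* if every true expert almost surely passes all its members, and conjectured that all such sets are manipulable.

This leaves open what the error-free sets are. An inspector who uses uncountably many tests is, in effect, choosing his test after seeing the data. How much of this freedom can he have without rejecting the truth?

The first main result answers this question for all analytic sets of Lehrer's tests. There is one evident way to be safe: the first $k$ active dates of each test should be nearly reproduced by one of $e^{o(k)}$ rules listed in advance. A union bound then protects the expert. Theorem 1 says that there is no other way. Moreover, the whole inspection is dominated by one randomly chosen rule, used as a betting strategy. The theorem places no lower bound on the frequency with which a test is active, and the tests may react to the very states being predicted.

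For sparse tests, the expert's problem is not the manipulator's problem. We give an inspection which an ignorant forecaster always passes and a true expert almost surely fails. It ceases to be manipulable when a single test is added. On a countably infinite state space, we give an error-free inspection which is not manipulable.

The second main result measures the gap between the two forecasters exactly, in the model used for calibration across groups (Hébert-Johnson et al. (2018), Blum and Lykouris (2020)). Here we ask for one error bound, common to all groups, which depends only on the number of times the group has appeared. Theorem 2 shows that the same combinatorial quantity decides the matter for both forecasters. The expert needs it to be finite globally, and the manipulator only locally. When the condition holds, the error after $k$ appearances is $O(\sqrt{k\log k})$. When it fails, no sublinear bound is possible.

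Work following Lehrer (2001) concentrated on whether tests that pass the truth can be manipulated. Sandroni (2003) and Shmaya (2008) gave positive answers using random forecasts; see also Vovk (2009). Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) gave negative answers for tests that examine the forecaster's whole theory. In these papers, passing the truth is an assumption or is built into the test.

The closest results come from learning theory. Foster, Rakhlin, Sridharan and Tewari (2011) bound the calibration error of infinite families of rules by sequential complexities, which also govern uniform martingale laws (Rakhlin, Sridharan and Tewari (2015)). Alon et al. (2021) and Block, Dagan and Rakhlin (2021) approximate a class by one random rule when its sequential dimension is finite. These results measure errors against the horizon, so they do not decide the fate of a test whose active dates have density zero. Van Handel (2013) proved an analogue of Theorem 1 for independent samples. Lu (2024) characterized non-uniform online learning by countable unions of learnable classes.

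The proof of Theorem 1 rests on a game in which nature tosses coins and then selects a test in hindsight. If the game is valuable, some true expert fails. If it is not, the slopes of its value function predict what the tests will check.

## 2. Forecasts, Checking Rules and Pairwise Rules

Let $\Omega$ be a finite or countable set of states. For $\omega=(\omega_1,\omega_2,\dots)\in\Omega^\infty$ write $\omega^n=(\omega_1,\dots,\omega_n)$. A *forecast* $\mu$ assigns a distribution $\mu(\cdot|h)$ over $\Omega$ to every finite history $h$. The induced measure on $\Omega^\infty$ is also denoted by $\mu$, and $\mu_t=\mu(\cdot|\omega^{t-1})$.

**Definition.** A *checking rule* $D=(C,U)$ assigns to each history $h$ two sets $C(h)\subseteq U(h)\subseteq\Omega$. It is *active* at date $t$ if $\omega_t\in U(\omega^{t-1})$. The number of its active dates up to $n$ is $T^n(D)$.

Following Lehrer, we associate with $D$ the anti-symmetric matrices
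$$D(h)(a,b)=\mathbf 1_{\{a,b\in U(h)\}}\big(\mathbf 1_{\{a\in C(h)\}}-\mathbf 1_{\{b\in C(h)\}}\big).$$
More generally, a *pairwise rule* $G$ assigns to each history an anti-symmetric matrix with entries in $\{-1,0,1\}$. It amounts to running one checking rule for each pair of states, with that pair as its universe.

Write $G_t=G(\omega^{t-1})$. For given $\mu$ and $\omega$, define
$$S^n(G)=\sum_{t\le n}\sum_b\mu_t(b)G_t(\omega_t,b),\qquad V^n(G)=\sum_{t\le n}\sum_b\mu_t(b)|G_t(\omega_t,b)|,$$
$$\Delta^n(D,G)=\sum_{t\le n}\sum_b\mu_t(b)\,|D_t(\omega_t,b)-G_t(\omega_t,b)|.$$
The $t$-th term of $S^n(D)$ is $\mathbf 1_{\{\omega_t\in U\}}(\mu_t(U)\mathbf 1_{\{\omega_t\in C\}}-\mu_t(C))$. Thus $S^n(D)/T^n(D)$ is Lehrer's calibration score. Note that $V^n(D)\le T^n(D)$.

**Definition.** The forecast $\mu$ *passes* $D$ at $\omega$ if $T^n(D)\to\infty$ implies $S^n(D)/T^n(D)\to0$. A set $\mathcal D$ of checking rules is *Type I-error free* if, for every $\mu$, at $\mu$-almost every $\omega$, $\mu$ passes all $D\in\mathcal D$. It is *manipulable* if some $\mu$ passes all $D\in\mathcal D$ at every $\omega$.

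A checking rule is a point in a countable product of three-point spaces: the coordinate $(h,a)$ records whether $a$ lies in $C(h)$, in $U(h)\setminus C(h)$, or in neither. A set of rules is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Every Borel set is analytic.

**Definition.** A *mixed rule* $\lambda$ is a random pairwise rule whose matrix at date $t$ is a measurable function of a random seed, of $\omega^{t-1}$ and of the earlier predictions $\mu_1,\dots,\mu_{t-1}$. For a fixed $\mu$ it is a distribution over pairwise rules. Put
$$M^n_\eta=\int\exp\Big(\eta S^n(G)-\frac{\eta^2}2V^n(G)\Big)\,d\lambda(G).$$
The forecast $\mu$ *withstands* $\lambda$ at $\omega$ if $\sup_nM^n_\eta<\infty$ for every $\eta\in\{\pm1,\pm\frac12,\pm\frac13,\dots\}$.

One may think of $M^n_\eta$ as the wealth of an inspector who divides one unit among the rules according to $\lambda$ and bets on their errors.

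## 3. The Main Results

**Definition.** a. The set $\mathcal D$ has *zero entropy under* $\mu$ if for every $\varepsilon>0$ there are lists $L_1,L_2,\dots$ of pairwise rules, with $|L_k|\le e^{\varepsilon k}$, such that the following holds at $\mu$-almost every $\omega$. For every $D\in\mathcal D$ with $T^n(D)\to\infty$ and all large $n$, some $G\in L_{T^n(D)}$ satisfies $\Delta^n(D,G)\le\varepsilon T^n(D)$.

b. The mixed rule $\lambda$ *covers* $\mathcal D$ at $(\mu,\omega)$ if for every $D\in\mathcal D$ with $T^n(D)\to\infty$, every $\varepsilon>0$ and all large $n$,
$$\lambda\{G:\Delta^n(D,G)\le\varepsilon T^n(D)\}\ge e^{-\varepsilon T^n(D)}.$$

c. A forecast is *coin-tossing* if each of its predictions is a point mass or is uniform on two states.

In a and b, how large $n$ must be may depend on $D$ and $\omega$.

**Theorem 1.** *For an analytic set $\mathcal D$ of checking rules, the following are equivalent.*

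*(a) $\mathcal D$ is Type I-error free.*

*(b) Every coin-tossing forecast $\nu$ passes all of $\mathcal D$ at $\nu$-almost every $\omega$.*

*(c) $\mathcal D$ has zero entropy under every forecast.*

*(d) There is one mixed rule $\lambda$ which covers $\mathcal D$ at every $(\mu,\omega)$ at which $\mu$ withstands $\lambda$.*

*In case (d), any forecast that withstands $\lambda$ at a sequence passes all of $\mathcal D$ at that sequence.*

**Remark 1.** The weights $\mu_t(b)$ in $\Delta^n$ matter. Take all rules that are inactive off one fixed sequence. Along that sequence they do anything at all. But if the sequence has positive probability, then $\sum_t(1-\mu_t(\omega_t))<\infty$, and the zero rule approximates every one of them. The inspector may be arbitrarily complicated where the state is predictable.

The criterion is simplest for rules that ignore the history. Let $\Omega=\{0,1\}$. For a set $A$ of dates, let $D_A$ use $(C,U)=(\{1\},\Omega)$ on $A$ and $(\emptyset,\emptyset)$ elsewhere. Let $A_k$ consist of the first $k$ elements of $A$.

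**Corollary 1.** *For an analytic family $\mathcal A$ of infinite sets of dates, the following are equivalent.*

*(i) Almost every sequence of fair coin tosses has limiting frequency $\frac12$ along all $A\in\mathcal A$ simultaneously.*

*(ii) $\{D_A:A\in\mathcal A\}$ is Type I-error free.*

*(iii) For every $\varepsilon>0$ there are families $\mathcal B_k$ of at most $e^{\varepsilon k}$ finite sets such that each $A\in\mathcal A$ satisfies $\min_{B\in\mathcal B_k}|A_k\triangle B|\le\varepsilon k$ for all large $k$.*

We turn to groups. Let $Z$ be any set of *types*, and let $\mathcal G$ be any family of subsets of $Z$, called *groups*. At date $t$ nature presents a type $z_t$, the forecaster announces $p_t\in[0,1]$, and $\omega_t\in\{0,1\}$ is realized. Put
$$T^n(g)=\#\{t\le n:z_t\in g\},\qquad S^n(g)=\sum_{t\le n:\,z_t\in g}(\omega_t-p_t).$$
Consider the requirement
$$|S^n(g)|\le\varphi(T^n(g))\quad\text{for all } g\in\mathcal G\text{ and all }n.\tag{1}$$

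**Definition.** The family $\mathcal G$ is *uniformly manipulable* if, for some $\varphi(k)=o(k)$, a deterministic forecaster ensures (1) on all sequences of types and states. It is *uniformly error free* if for every $\alpha>0$ there is $\varphi(k)=o(k)$ such that every true expert satisfies (1) with probability at least $1-\alpha$, however the types are chosen as functions of past states.

A *chain* of length $r$ in $Y\subseteq Z$ consists of types $y_1,\dots,y_r\in Y$ and groups $g_1,\dots,g_r$ such that $g_i$ contains $y_i$ but none of $y_1,\dots,y_{i-1}$. Let $\dim Y$ be the supremum of the lengths of chains in $Y$. This is the eluder dimension relative to the zero function (see Li, Kamath, Foster and Srebro (2022)).

**Theorem 2.** *(a) $\mathcal G$ is uniformly error free if and only if $\dim Z<\infty$.*

*(b) $\mathcal G$ is uniformly manipulable if and only if $\sup_{g\in\mathcal G}\dim g<\infty$.*

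*In both cases one may take $\varphi(k)=c\sqrt{k\log(k+1)}$, where $c$ depends only on the relevant dimension and, in (a), on $\alpha$.*

For example, let each of infinitely many individuals form a group. The manipulator can satisfy (1), while the expert cannot. If the whole population is added as one more group, neither can.

## 4. The Game Played by Nature

Let $X$ be a nonempty set of pairs $v=(D,\tilde\omega)$, each consisting of a checking rule and an infinite sequence. Let $X_h$ consist of the pairs whose sequence extends $h$. Call $h$ *feasible* if $X_h\neq\emptyset$.

Fix an integer $k\ge1$. Put $f^h_{ab}(v)=D(h)(a,b)$ if $D$ has been active fewer than $k$ times along $h$, and $f^h_{ab}(v)=0$ otherwise.

A *plan* for nature starts at a feasible history. At each history $h$ that it reaches, it either stops, or names a sign $e_t=\pm1$ and two states $a,b$, possibly equal, with $ha$ and $hb$ feasible. A fair coin decides which of the two states is realized as $\omega_t$. The other is denoted by $\omega'_t$. The plan must stop within a bounded number of dates, and its final history is denoted by $h^*$.

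The *gain* of $v$ is
$$\Gamma(v)=\sum_t e_t\,f^{\omega^{t-1}}_{\omega_t\omega'_t}(v),$$
summed over the dates of the plan. A nonzero term requires one of the first $k$ active dates of $D$, so $|\Gamma(v)|\le k$. For a bounded function $s:X\to\mathbb R$, define
$$W(h,s)=\sup_{\text{plans from }h}E\sup_{v\in X_{h^*}}\big(s(v)+\Gamma(v)\big),\qquad w_k(X)=W(\emptyset,0).$$
This is a variant of sequential Rademacher complexity. The use of such a value as a potential follows Rakhlin, Shamir and Sridharan (2012).

The function $W(h,\cdot)$ is convex and is 1-Lipschitz in the supremum norm. Stopping at once gives $W(h,s)\ge s(v)$ for $v\in X_h$. If $ha$ and $hb$ are feasible, then making one move and continuing almost optimally gives
$$W(h,s)\ge\tfrac12W(ha,s+ef^h_{ab})+\tfrac12W(hb,s+ef^h_{ba}),\qquad e=\pm1.\tag{2}$$
In particular, taking $a=b$, we have $W(h,s)\ge W(ha,s)$.

Call $X$ *$\delta$-small* if $w_k(X)\le\delta k$ for all large $k$.

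**Proposition 1.** *Let $\mathcal D$ be nonempty and analytic, and let it satisfy (b) of Theorem 1. Then for every $\delta>0$, the set $\mathcal D\times\Omega^\infty$ is a countable union of $\delta$-small sets.*

**Proof.** We begin with a standard kernel argument for analytic sets (compare Solecki (1994)). Let $\psi:\mathbb N^{\mathbb N}\to\mathcal D$ be continuous and onto. Call a subset of $\mathbb N^{\mathbb N}\times\Omega^\infty$ small if its image under $(\psi,\mathrm{id})$ is $\delta$-small.

There are countably many basic open sets $[\sigma]\times[h]$, where brackets denote all extensions of a finite sequence. Remove all those that can be covered by countably many small sets, and let $K$ be what remains. If $K$ is empty, we are done. Suppose it is not. Then no nonempty set $K\cap([\sigma]\times[h])$ is small, since otherwise $[\sigma]\times[h]$ would have been removed.

Nature now plays in rounds. Each round starts with the current history $h$ and a finite sequence $\sigma$ such that $K\cap([\sigma]\times[h])\ne\emptyset$. Initially both are empty. Let $X$ be the image of this set. Choose $k$, larger than $4|h|/\delta$ and than the number of the round, with $w_k(X)>\delta k$. Choose a plan whose expected payoff exceeds $\delta k$.

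Feasibility forces this plan to follow $h$ for its first $|h|$ dates, with no gain. It therefore continues beyond $h$, and nature runs it from there. Its payoff is at most $k$, so the payoff exceeds $\delta k/2$ with probability at least $\delta/2$. Call the round a *success* in this case.

After a success, choose $(\beta,\tilde\omega)\in K\cap([\sigma]\times[h^*])$ whose image has gain above $\delta k/2$. Replace $\sigma$ by a strictly longer prefix of $\beta$. By continuity, take it so long that all rules in $\psi[\sigma]$ agree with $\psi(\beta)$ at the coordinates $(\omega^{t-1},\omega_t)$ and $(\omega^{t-1},\omega'_t)$ for $t\le|h^*|$. After a failure, keep $\sigma$. In both cases $K\cap([\sigma]\times[h^*])\neq\emptyset$, so the next round can start.

Almost surely there are infinitely many successes. The sequences $\sigma$ then converge to a point of $\mathbb N^{\mathbb N}$. Its image $D\in\mathcal D$ is a Borel function of $\omega$. In a successful round, let $n$ be the last date up to $|h^*|$ with $T^{n-1}(D)<k$. Then $T^n(D)\le k$, and
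$$\sum_{t\le n}e_tD_t(\omega_t,\omega'_t)\ge\frac{\delta k}2-|h|\ge\frac{\delta k}4.$$
The left side is at most $T^n(D)$, so $T^n(D)\to\infty$. Furthermore, for at least one sign $e$,
$$\frac1{T^n(D)}\sum_{t\le n:\,e_t=e}D_t(\omega_t,\omega'_t)\not\to0.\tag{3}$$

Fix $e$ for which this occurs with positive probability. Generate the play from two independent sequences of coins, one used at dates with $e_t=e$ and one at the other dates. By Fubini's theorem, the second sequence can be fixed so that the event retains positive probability.

Nature's choices are functions of the history. The resulting law of $\omega$ is therefore that of a coin-tossing forecast $\nu$, which predicts a point mass whenever $e_t\ne e$. Under $\nu$, the sum in (3) equals $2S^n(D)$. This contradicts (b). ∎

## 5. From the Game to a Mixed Rule

The next proposition is the central step. Its bound involves neither the calendar date $n$ nor the number of states.

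**Proposition 2.** *For every $X$ and $k$ there are two mixed rules, with realizations denoted by $G$ and $H$, that have the following property. Let $\mu$ be any forecast, let $(D,\omega)\in X$, and let $T^n(D)\le k$. Put*
$$\ell=\max\Big\{0,\ \log E\exp\big(S^n(H)-\tfrac12V^n(H)\big)\Big\},\qquad m=w_k(X)+\ell.$$
*Then*
$$P\big(\Delta^n(D,G)\le1312\,m\big)\ge\tfrac14e^{-8m}.$$
*Here $P$ and $E$ refer only to the random seed.*

**Proof.** *The construction.* We maintain a random bounded function $s_t$ on $X$, starting from $s_0=0$. After an infeasible history both matrices are zero. Suppose that $h=\omega^{t-1}$ is feasible, and write $s=s_{t-1}$ and $f_{ab}=f^h_{ab}$.

If $ha$ is feasible, put
$$\gamma(a)=W(h,s)-W(ha,s)\ge0,\qquad x(a)=\min\{\gamma(a),1\},$$
and define $c_{ab}$ and $q_{ab}$ by the two equations
$$W\big(ha,s\pm\tfrac18f_{ab}\big)=W(ha,s)+\tfrac18(c_{ab}\pm q_{ab}).\tag{4}$$
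If $ha$ is infeasible, put $x(a)=1$ and $c_{ab}=q_{ab}=0$. Convexity and the Lipschitz property give $0\le c_{ab}\le1$ and $|q_{ab}|\le1$.

We claim that
$$c_{ab}\le x(a)+x(b),\qquad|q_{ab}+q_{ba}|\le2\big(x(a)+x(b)\big).\tag{5}$$
This is immediate if $x(a)=1$ or $x(b)=1$. Otherwise both continuations are feasible, and $x=\gamma$ at both states. Convexity and (4) give
$$W(ha,s+ef_{ab})\ge W(ha,s)+c_{ab}+eq_{ab}.$$
Hence (2) yields $c_{ab}+c_{ba}+e(q_{ab}+q_{ba})\le\gamma(a)+\gamma(b)$ for both signs $e$. This proves (5).

Thus the slopes $q_{ab}$ are almost anti-symmetric, except at states where the value of the game drops. Let $G_t(a,b)$ be the integer nearest to $y=(q_{ab}-q_{ba})/2$, with ties resolved toward zero. This matrix is anti-symmetric.

For any integer $i$, the quantity $|G_t(a,b)-i|$ vanishes if $|y-i|<\frac12$, and it is always at most $2|y-i|$. It is therefore at most $4(y-i)^2$. Since $y=q_{ab}-(q_{ab}+q_{ba})/2$, (5) gives
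$$|G_t(a,b)-i|\le8(i-q_{ab})^2+8\big(x(a)+x(b)\big).\tag{6}$$

For the second rule, draw $u_t$ uniformly from $[0,1]$ and put
$$H_t(a,b)=\mathbf 1_{\{u_t\le x(b)\}}-\mathbf 1_{\{u_t\le x(a)\}}.$$
After $\omega_t$ is realized, draw a state $b_t$ from $\mu_t$ and a fair sign $\xi_t$, independently, and set
$$s_t=s_{t-1}+\tfrac18\xi_tf_{\omega_tb_t}.$$
The matrices $G_t$ and $H_t$ use only the seed, earlier states and earlier predictions, as required.

*A change of measure.* Fix $\mu$, $v=(D,\omega)\in X$ and $n$ as in the statement. Attach a subscript $t$ to the functions $x$ and $\gamma$ of date $t$. For $t\le n$ we have $f_{\omega_tb}(v)=D_t(\omega_t,b)$. Indeed, if $T^{t-1}(D)=k$, then $D$ is inactive at $t$ and both sides vanish.

Put $r_t=D_t(\omega_t,b_t)-q_{\omega_tb_t}\in[-2,2]$. Let $Q$ be the law of the first $n$ stages of the construction when $\xi_t$ equals $\pm1$ with conditional probability $\frac12(1\pm r_t/4)$, and the other draws are made as before. Define
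$$A=E_Q\sum_{t\le n}x_t(\omega_t),\qquad B=E_Q\sum_{t\le n}x_t(b_t),\qquad R=E_Q\sum_{t\le n}r_t^2.$$
A sign with mean $\tau$ has relative entropy at most $\tau^2$ with respect to a fair sign. By the chain rule, $\mathrm{KL}(Q\|P)\le R/16$.

Consider $\Phi_t=W(\omega^t,s_t)-s_t(v)$. It is nonnegative, and $\Phi_0=w_k(X)$. By (4),
$$\Phi_t-\Phi_{t-1}=-\gamma_t(\omega_t)+\tfrac18c_{\omega_tb_t}-\tfrac18\xi_tr_t.$$
Summing, taking expectations under $Q$ and using (5), we obtain
$$A+\frac R{32}\le w_k(X)+\frac{A+B}8.\tag{7}$$

The purpose of $H$ is to control $B$. Averaging over the $u_t$ gives $E_QS^n(H)=B-A$ and $E_QV^n(H)\le A+B$. Apply the entropy inequality $E_QF\le\mathrm{KL}(Q\|P)+\log Ee^F$ to $F=S^n(H)-\frac12V^n(H)$. It yields
$$B\le3A+\frac R8+2\ell.\tag{8}$$
Substituting (8) in (7) gives $A/2+R/64\le m$. Consequently,
$$A\le2m,\qquad R\le64m,\qquad B\le16m,\qquad\mathrm{KL}(Q\|P)\le4m.$$

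Under $Q$, the state $b_t$ still has law $\mu_t$ given the earlier draws, and these draws determine $G_t$. So (6) implies
$$E_Q\Delta^n(D,G)\le8(R+A+B)\le656\,m.$$
The event $\mathcal E=\{\Delta^n(D,G)\le1312\,m\}$ therefore has $Q(\mathcal E)\ge\frac12$. Finally, $\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$, which gives $P(\mathcal E)\ge\frac14e^{-8m}$. ∎

## 6. The Proof of the Characterization of Error-Free Sets

Let $G$ be an anti-symmetric matrix with entries in $\{-1,0,1\}$, and let $p$ be a distribution over $\Omega$. Jensen's inequality and $\cosh\eta\le e^{\eta^2/2}$ give
$$\exp\Big(\sum_bp(b)\big[\eta G(a,b)-\tfrac{\eta^2}2|G(a,b)|\big]\Big)\le1+\tanh(\eta)\sum_bp(b)G(a,b).\tag{9}$$

**Lemma 1.** *Every forecast $\mu$ withstands a given mixed rule $\lambda$ at $\mu$-almost every $\omega$. If $\mu$ withstands $\lambda$ at $\omega$, and $\lambda$ covers $\mathcal D$ at $(\mu,\omega)$, then $\mu$ passes all of $\mathcal D$ at $\omega$.*

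**Proof.** When $a$ has law $p$, the right side of (9) has mean one. Thus $M^n_\eta$ is a nonnegative $\mu$-supermartingale, and it is almost surely bounded.

For the second claim, let $T=T^n(D)\to\infty$. If $\Delta^n(D,G)\le\varepsilon T$, then $|S^n(G)-S^n(D)|\le\varepsilon T$ and $V^n(G)\le(1+\varepsilon)T$. Hence, for $|\eta|\le1$ and large $n$,
$$\log M^n_\eta\ge\eta S^n(D)-\big(2\varepsilon+\tfrac{\eta^2}2(1+\varepsilon)\big)T.$$
Take $\eta=\pm1/j$ and let $\varepsilon\to0$. We get $\limsup|S^n(D)|/T\le1/(2j)$ for every $j$. ∎

**Proof of Theorem 1.** We may assume that $\mathcal D\ne\emptyset$. Clearly (a) implies (b). The last sentence of the theorem follows from Lemma 1.

*(b) implies (d).* By Proposition 1, for each $j$ we can write $\mathcal D\times\Omega^\infty=\bigcup_iX_{ij}$, where each $X_{ij}$ is $(1/j)$-small. Let $\lambda$ select each of the two mixed rules that Proposition 2 attaches to $(X_{ij},k)$ with probability $\pi_{ijk}=2^{-i-j-2}k^{-2}$. With the remaining probability it selects the zero rule.

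Suppose that $\mu$ withstands $\lambda$ at $\omega$, and put $M=\sup_nM^n_1$. Let $D\in\mathcal D$ satisfy $T^n(D)\to\infty$. Given $j$, choose $i$ with $(D,\omega)\in X_{ij}$, and apply Proposition 2 with $k=T^n(D)$.

The expectation in the definition of $\ell$ is at most $M/\pi_{ijk}$. So $\ell=O(\log k)$, and $m\le2k/j$ for large $n$. Thus
$$\lambda\{G:\Delta^n(D,G)\le2624\,k/j\}\ge\tfrac14\pi_{ijk}\,e^{-16k/j}.$$
Since $j$ is arbitrary, $\lambda$ covers $\mathcal D$.

*(d) implies (c).* Fix $\mu$ and $\varepsilon\in(0,1)$. By Lemma 1, $\lambda$ covers $\mathcal D$ at $\mu$-almost every $\omega$. We obtain the lists by sampling.

Given $\omega$, let $y^n(G)\in\ell^1(\mathbb N\times\Omega)$ have coordinates $\mu_t(b)G_t(\omega_t,b)\mathbf 1_{\{t\le n\}}$. Then $\Delta^n(D,G)=\|y^n(D)-y^n(G)\|$. Let $G^{[j]}$ follow $G$ until $V^t(G)\ge j$, and be zero afterwards. It is a pairwise rule, and its full vector $y^\infty(G^{[j]})$ lies in $\ell^1$.

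Suppose that $\Delta^n(D,G)\le\varepsilon k$, where $k=T^n(D)$. Then $j=\lfloor V^n(G)\rfloor$ is at most $2k$, and
$$\|y^\infty(G^{[j]})-y^n(D)\|\le\varepsilon k+1.\tag{10}$$

Let $\lambda_k$ be the law of $G^{[j]}$ when $G$ has law $\lambda$ and $j$ is independent and uniform on $\{0,\dots,2k\}$. Fix a countable dense subset of $\ell^1$. Call one of its points *heavy* at $(\omega,k)$ if, under $\lambda_k$, the vector $y^\infty$ lies in the closed ball of radius $2\varepsilon k$ around it with probability at least $e^{-2\varepsilon k}$. By (10), wherever $\lambda$ covers $\mathcal D$ and $T^n(D)\to\infty$, the vector $y^n(D)$ is within distance one of a heavy point for all large $n$.

Let $L_k$ consist of $\lfloor e^{3\varepsilon k}\rfloor$ independent draws from $\lambda_k$. For fixed $\omega$, a maximal family of heavy points with disjoint balls has at most $e^{2\varepsilon k}$ members. The probability that $L_k$ misses one of these balls is at most
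$$e^{2\varepsilon k}\exp\big(-\lfloor e^{3\varepsilon k}\rfloor e^{-2\varepsilon k}\big),$$
which is summable in $k$.

So almost surely, for all large $k$, every heavy point is within $6\varepsilon k$ of $y^\infty(G)$ for some $G\in L_k$. This event is jointly measurable in $\omega$ and the lists. By Fubini's theorem, some fixed lists work at $\mu$-almost every $\omega$. They give $\Delta^n(D,G)\le7\varepsilon k$ for large $n$, and $|L_k|\le e^{3\varepsilon k}$. Since $\varepsilon$ is arbitrary, (c) follows.

*(c) implies (a).* Fix $\mu$. Give weight $2^{-j-1}k^{-2}e^{-k/j}$ to each member of the $k$-th list for $\varepsilon=1/j$, and give the remaining weight to the zero rule. This mixed rule covers $\mathcal D$ at $\mu$-almost every $\omega$. Apply Lemma 1. ∎

**Proof of Corollary 1.** Assume (i). Generate a coin-tossing forecast from independent fair signs $\kappa_t$, with $\omega_t=(1+\kappa_t)/2$ at the dates of a real toss. Put $\kappa'_t=\kappa_t$ at these dates and $\kappa'_t=-\kappa_t$ at the others. Whether a date has a real toss is determined by the past, so $\kappa'$ is also a sequence of independent fair signs. Since
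$$4S^n(D_A)=\sum_{t\in A,\,t\le n}(\kappa_t+\kappa'_t),$$
condition (b) holds. Theorem 1 gives (ii), and (ii) obviously implies (i).

Assume (ii). Take the lists of (c) for the fair coin, and fix one $\omega$ at which they work. For $G\in L_k$, let $N_G=\{t:G_t(1,0)=1\}$. Let $B_G$ consist of the first $k$ elements of $N_G$, or all of them if there are fewer. If $n=\max A_k$ and $\Delta^n(D_A,G)\le\varepsilon k$, then $N_G\cap[1,n]$ differs from $A_k$ in at most $2\varepsilon k$ dates. Hence $|A_k\triangle B_G|\le4\varepsilon k$, which proves (iii).

Conversely, (iii) gives (c) with $L_k=\{D_B:B\in\mathcal B_k\}$. ∎

## 7. The Expert and the Manipulator

When $\Omega$ is finite, Theorem 1 shows that Lehrer's stage-by-stage construction, with exponential weights, manipulates every analytic error-free set. Take $\lambda$ from (d), and let $\Psi^t$ be a convex combination of the $M^t_\eta$ with positive coefficients. By (9),
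$$\Psi^t-\Psi^{t-1}\le\sum_b\mu_t(b)\,\overline G_t(\omega_t,b),\tag{11}$$
where $\overline G_t$ is an anti-symmetric matrix known before $\mu_t$ is chosen. This matrix game has value zero. If $\mu_t$ is an optimal strategy of the minimizing column player, then $\Psi^t$ never increases. So $\mu$ withstands $\lambda$ at every $\omega$.

Keeping a betting capital bounded is the method of Vovk, Takemura and Shafer (2005). The mere existence of a manipulative forecast is not the contribution here. When the event of passing is Borel, it also follows from Shmaya (2008) by averaging his random predictions. The next two propositions show how limited the connection between the two notions is.

**Proposition 3.** *Let $\Omega=\{0,1\}$. There is a closed family $\mathcal A$ of infinite sets of dates such that $\{D_A:A\in\mathcal A\}$ is manipulable, although the true expert for a fair coin almost surely fails it. If the single rule $D_{\mathbb N}$ is added, the set is no longer manipulable.*

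**Proof.** Make the dates into a tree with root 1, in which the children of $j$ are the dates in $I_j=(2^{j-1},2^j]$. Let $\mathcal A$ be the set of infinite branches. The manipulator predicts, with certainty, the state that occurred at the parent date. His errors telescope along each branch, so their sum is bounded.

For a fair coin, almost surely every late $I_j$ contains a date with state 1. Hence some branch eventually sees only ones, and the expert fails.

Finally, given any forecast, let $p_t=\mu_t(1)$. As in Oakes (1985), let $\omega_t=1$ exactly when $p_t\le\frac12$. Every error $\omega_t-p_t$ then has absolute value at least $\frac12$. If the forecast passes $D_{\mathbb N}$, its total error on $I_j$ is $o(|I_j|)$, so every late $I_j$ contains a positive error. Along some branch the errors are eventually all at least $\frac12$. ∎

**Proposition 4.** *If $\Omega$ is countably infinite, some analytic Type I-error free set is not manipulable.*

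**Proof.** Let $\Omega=\{+,-\}\times\mathbb N$. Join $(+,i)$ to $(-,j)$ in a first graph if $i>j$, and in a second graph if $i<j$. For $r=1,2$, let $G^r(a,b)=1=-G^r(b,a)$ when $a$ is a plus state joined to $b$ in graph $r$. All other entries are zero.

Row $a$ of $G^r$ is also row $a$ of the matrix of a checking rule. Take $U$ to be $a$ together with its neighbors, and take $C$ to be the plus states in $U$. Let $D^r_\omega$ use this pair, for $a=\omega_t$, after each $\omega^{t-1}$, and let it be inactive after all other histories. It depends continuously on $\omega$, so these rules form an analytic set.

At $\omega$, only $D^1_\omega$ and $D^2_\omega$ are active infinitely often. Their scores are $S^n(G^r)/n$. For a true expert these tend to zero almost surely, by the martingale strong law.

Against any forecast, nature selects the sign that has probability at most $\frac12$, together with a very large index. As the index grows, the increment of $S^t(G^1)-S^t(G^2)$ tends to the probability of the other sign. Nature can therefore ensure $S^n(G^1)-S^n(G^2)\ge n/4$ for all $n$. ∎

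## 8. Groups

The proof of Theorem 2 rests on a decomposition which turns a local bound on the dimension into a global bound on each of several cells.

**Lemma 2.** *For every $d$ there is an integer $N_d$ with the following property. Suppose that every type in $Y$ belongs to a group, and that $\dim(g\cap Y)\le d$ for all $g\in\mathcal G$. Then $Y$ has a partition into cells, each contained in a group, such that every group meets at most $N_d$ cells.*

**Proof.** We use induction on $d$. If $d=0$, then $Y$ is empty and we take $N_0=0$. Let $d\ge1$ and $\varepsilon=1/(4d)$.

For $0\le i\le d$, call $F\subseteq\mathcal G$ an *$i$-block* if there is a finitely supported distribution $\rho_F$ on $Y$ such that
$$\rho_F(g)\ge1-i\varepsilon\ \text{ for }g\in F,\qquad\rho_F(g)=0\ \text{ for }g\notin F.$$
Any two groups in a block share a point of the support of $\rho_F$, since each has mass at least $\frac34$. This has the following consequence.

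(∗) *Suppose that the blocks $F_1,\dots,F_r$ have a common member $g$, and that each $F_l$ contains a group $g_l$ belonging to no earlier block. Then $r\le d$.*

Indeed, choosing $y_l\in g\cap g_l$ in the support of $\rho_{F_l}$ produces a chain in $g\cap Y$.

For $y\in Y$, the groups containing $y$ form a 0-block. Enlarge it strictly to a 1-block if possible, then to a 2-block, and so on. By (∗), the process ends at an $i$-block $F$, with $i\le d-1$, which is not strictly contained in any $(i+1)$-block. Give $y$ the label $(i,F)$.

We claim that, for each $i$, the types of a group $g$ carry at most $\varepsilon^{-d}$ labels of the form $(i,F)$. Otherwise, let $J$ be a finite collection of more than $\varepsilon^{-d}$ such blocks. All of them contain $g$.

As long as some group belongs to at least one member of $J$, but to fewer than $(1-\varepsilon)|J|$ members, delete from $J$ all the blocks containing it. Each step retains more than a fraction $\varepsilon$ of $J$. Take one deleted block from each step, in reverse order. By (∗), there are at most $d$ steps. Thus at least two blocks remain.

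Average the distributions $\rho_F$ of the remaining blocks. Each group in their union receives mass at least $(1-\varepsilon)(1-i\varepsilon)\ge1-(i+1)\varepsilon$, and every other group receives mass zero. Their union is therefore an $(i+1)$-block that strictly contains one of them. This contradiction proves the claim.

Now let $Y'$ be the set of types with a given label $(i,F)$. Choose $g_F\in F$, and make $Y'\cap g_F$ a cell if it is nonempty. If a group $g$ meets $Y'\setminus g_F$, then $g\in F$, so there is $y\in Y\cap g\cap g_F$. The pair $(y,g_F)$ extends any chain in $g\cap(Y'\setminus g_F)$. Hence
$$\dim\big(g\cap(Y'\setminus g_F)\big)\le d-1.$$
Partition $Y'\setminus g_F$ by the induction hypothesis. We may take $N_d=d(4d)^d(1+N_{d-1})$. ∎

**Proof of Theorem 2.** *Sufficiency.* Types that belong to no group are ignored. Suppose first that all types presented lie in a set of dimension at most $d$.

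Sort the dates into layers as they arrive. Put date $t$ in the lowest layer for which some group contains $z_t$ but none of the types already in that layer. Each layer is a chain, so it holds at most $d$ dates.

If date $t$ is put in layer $j$, then every group containing $z_t$ was already active in each lower layer. Hence the first $k$ active dates of any group lie in the first $k$ layers. These layers provide at most $dk$ *addresses*, each consisting of a layer and a position in it.

The next step adapts the experts of Ben-David, Pál and Shalev-Shwartz (2009). For each $k$, and each set of at most $d$ *marked* addresses in the first $k$ layers, define a rule. It is active at date $t$ when $t$ is an unmarked date in the first $k$ layers, and some group contains $z_t$ but none of the types of earlier marked dates. There are at most $(dk+1)^d$ rules of index $k$, and each is active at most $dk$ times.

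If $T^n(g)=k\ge1$, then one of these rules agrees with $g$ up to date $n$. To see this, go through the dates in order, and mark $t$ whenever $z_t\notin g$ but the rule would otherwise be active. The marked types form a chain, so there are at most $d$ marks. No date of $g$ is missed, because $g$ itself avoids all marked types.

Give each rule of index $k$ the weight $w=1/(2k^2(dk+1)^d)$, and use $\eta=\sqrt{\log(k+1)/k}$ for it. Let
$$\Psi^n=\sum_{\text{rules}}w\,\cosh(\eta S^n)\,e^{-\eta^2V^n/2},$$
so that $\Psi^0\le1$. For a true expert, $\Psi^n$ is a nonnegative supermartingale by (9). It therefore stays at most $1/\alpha$ with probability at least $1-\alpha$. A manipulator keeps $\Psi^n\le1$ on all sequences, as in (11).

When $\Psi^n\le1/\alpha$, each rule of index $k$ satisfies
$$|S^n|\le\frac{\eta dk}2+\frac1\eta\log\frac2{\alpha w}\le c(d,\alpha)\sqrt{k\log(k+1)}.$$
This proves sufficiency in (a).

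For (b), apply Lemma 2 to the union of the groups. Each cell lies in a group, so it has dimension at most $d=\sup_g\dim g$. Run a separate manipulator on the dates of each cell. The error of a group is a sum of at most $N_d$ terms, each bounded as above.

*Necessity.* We may take $\varphi$ to be nondecreasing. Suppose that there are arbitrarily long chains. Color each pair $i<j$ according to whether $y_j\in g_i$. As in Li et al. (2022), Ramsey's theorem gives, for every $N=2^n$, a chain of length $N$ of one of two kinds. Among the types of the chain, either each $g_i$ contains only $y_i$ (*singletons*), or each $g_i$ contains exactly $y_i,\dots,y_N$ (*thresholds*).

With thresholds, nature can conduct a binary search for $n$ dates. She keeps an interval of indices and presents the last type of its lower half. She retains the lower half if the state is 1, and the upper half otherwise. The surviving group $g_i$ has been active exactly at the dates with state 1.

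Fix $k$ with $\varphi(k)<k/2$. For (a), let the states be fair coin tosses. With thresholds, the surviving group has $S^n=T^n/2$, and $T^n$ is large with high probability. With singletons, present each type $k$ times. With high probability some type has $k$ ones. In both cases the probability of (1) tends to zero as $N\to\infty$.

For (b), the chain can be taken inside a group $g_0$. Suppose that a forecaster ensures (1), and let $\omega_t=1$ exactly when $p_t\le\frac12$. With thresholds, the binary search gives $2S^n(g_i)-S^n(g_0)\ge n/2$. Hence $3\varphi(n)\ge n/2$, which is false for large $n$.

With singletons, take $N$ so large that $2\varphi(kN)\le4^{-k}N/8$. Nature plays $k$ rounds, starting with all $N$ types. In each round she presents every surviving type once, and a type survives if its state is 1.

Suppose that a round starts with $m\ge4^{-k}N$ types and fewer than $m/4$ survive. Its total error is then below $m/4-3m/8=-m/8$. But this total is a difference of two values of $S^t(g_0)$, so its absolute value is at most $2\varphi(kN)\le m/8$. Thus at least a quarter of the types survive each round, and some $y_i$ survives all $k$ rounds. Its group has been active $k$ times and has error at least $k/2>\varphi(k)$, a contradiction. ∎

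## 9. Concluding Remarks and Open Problems

**9.1 Manipulability without a Common Bound.** Theorem 2 concerns one bound for all groups. We have not characterized the manipulable sets in the pointwise sense of Section 2. By Proposition 3, no criterion that is unaffected by the addition of one rule can do so.

**9.2 A Fixed Tolerance.** One may weaken (1) by allowing a different forecaster for each $\varepsilon$, with errors at most $\varepsilon T^n(g)+c(\varepsilon)$. The argument for singletons uses two very different tolerances, and it no longer applies. Which families of groups can be manipulated in this sense?

**9.3 Rules that Depend on the Predictions.** The rules in $\mathcal D$ see only the states. Proposition 1 uses this when it replaces some coin tosses by sure predictions without changing what the rules check. Theorem 1 makes no claim about sets of rules that also react to the predictions.
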